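# Pay for the Search: Certifying the Worst Slice Is Nearly as Hard as Finding It, for Every Slice Family

Claude

*Autonomous unpublished manuscript*

## Abstract

A model update can improve average accuracy and still harm a subpopulation that nobody listed in advance. If two models disagree at rate $\rho$, certifying their average risk difference at tolerance $\varepsilon$ takes about $\rho^2/\varepsilon^2$ labeled disagreements. Estimating the harm on every slice of a family multiplies this cost by the family's metric entropy $H$. A certificate is only one bit, and testing often costs the square root of learning, so one might hope to pay $\sqrt H$.

We rule this out for every slice family and every traffic distribution. As $H\to\infty$ and $\varepsilon/\rho\to0$, any auditor must observe $H^{1-o(1)}\rho^2/\varepsilon^2$ disagreements. This holds even if it knows the traffic distribution and only has to certify updates that are no worse at any input.

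The same argument gives a general theorem on tolerant testing versus learning. For every binary hypothesis class, every known marginal and every $k\ge1$, if $n$ random examples estimate the best error in the class to accuracy $\varepsilon$, then $\lceil n^{1+1/k}\rceil$ examples agnostically learn the class to accuracy $C^k\varepsilon\log(1/\varepsilon)$. The proof extends moment matching from product priors to arbitrary families of sets.

## 1. Introduction

A team that replaces a deployed model $f$ with a candidate $g$ rarely cares about average accuracy alone. The candidate may fail on one language, one kind of document, or one region of an embedding space. The team can usually describe a large family of such slices, but it cannot say which one will break.

For the average, the cost of a certificate is understood. Balachandran (2026) showed that $\widetilde\Theta(\rho^2/\varepsilon^2)$ labeled disagreements are necessary and sufficient. That paper also treats a fixed partition into slices, and it leaves unknown subpopulations open.

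The direct approach estimates the harm on all slices at once, and pays for the entropy of the family. This looks wasteful, because a certificate need not identify any slice. In related problems the waste is real. Gaussian halfspaces in dimension $d$ can be tested with about $\sqrt d$ examples (Balcan et al., 2012). In a Gaussian logistic model, the accuracy of the best classifier can be estimated with about $\sqrt d$ examples (Kong and Valiant, 2018). Learning takes order $d$ examples in both cases.

This paper asks which slice families allow such a polynomial saving when nothing is assumed about the labels. In the limit of small tolerance, none does.

**The entropy barrier and its consequences.** Suppose the family contains $e^H$ slices, any two of which differ on a quarter of the disagreement region. We show that there is a universal $c>0$ such that, for every integer $k\ge1$, an auditor needs at least

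$$
c^k\,H^{1-\frac1{k+1}}\,\frac{\rho^2}{\varepsilon^2}
\quad\text{disagreements whenever }\ \frac{\varepsilon}{\rho}\le c^k. \tag{1}
$$

No symmetry, smoothness or product structure is assumed. A version of (1) holds at every scale of separation. Consequently, the minimax error for estimating one number, the worst harm, is within a factor $e^{O(\sqrt{\log n})}$ of the minimax error for estimating all harms simultaneously.

The bound counts the disagreements an auditor sees. It is therefore a bound on traffic for every auditor. It is also a bound on labels for every auditor that labels disagreements with probability bounded below, as the DISCERN protocol of Balachandran (2026) does. An auditor with unlimited traffic and no such floor can use far fewer labels (Proposition 11).

**Contributions.**

1. **Moment matching for arbitrary families.** Every well-separated family of sets carries a spread-out prior under which small samples detect only low-order moments (Lemma 2, Proposition 3).
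2. **A universal hard instance.** For any prior on slices, a harmless update can be deformed into a harmful one without changing its first $k$ moments (Proposition 4).
3. **Nearly matching bounds.** We determine the minimax error for the worst-slice harm up to $n^{o(1)}$, for every family and marginal, and prove (1) for sequential auditors (Theorems 5, 6 and 8).
4. **Tolerant testing implies learning.** For every binary class, estimating the best error yields an agnostic learner with a nearly linear increase in sample size (Corollary 10).

**Why a bound for every family is the right target.** A lower bound for one family, or for a worst-case marginal, leaves open the hope that real slices and real traffic are easier. Here the family and the traffic are fixed first. Only the labels are adversarial, and the bound depends only on distances between slices, which require no labels to compute.

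## 2. Related Work

**Update and subgroup auditing.** We use the paired setting of Balachandran (2026). Auditing rich families of subgroups goes back to Kearns et al. (2018) and Hébert-Johnson et al. (2018), who relate its computational cost to agnostic learning. Zhou et al. (2026) give anytime-valid subgroup audits and point out that a test need not recover the worst subgroup. Ajarra and Basu (2026) study fairness audits under model updates. Our question is how much data can be saved by not recovering the subgroup.

**Testing versus learning.** Goldreich, Goldwasser and Ron (1998) asked when testing a class is cheaper than learning it. Kearns and Ron (2000) and Balcan et al. (2012) found polynomial savings. The tolerant version, which amounts to estimating the distance to the class, is due to Parnas, Ron and Rubinfeld (2006).

Blais, Ferreira Pinto and Harms (2021) prove lower bounds nearly linear in the VC dimension for many classes, with an unknown worst-case marginal. For an arbitrary class and a fixed marginal, the closest result we know is that of Kothari and Livni (2018). They turn a procedure that distinguishes structured labels from pure noise into a learner, with a polynomial increase in sample size. Jia and Polyanskiy (2025) prove a square-root relation between goodness-of-fit testing and estimation for orthosymmetric convex Gaussian models. Polynomial losses are unavoidable in those non-tolerant problems. For the tolerant problem we bring the exponent arbitrarily close to one.

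**Estimating learnability.** Kong and Valiant (2018) and Kong, Valiant and Brunskill (2020) estimate optimal values from sublinear samples under linear or logistic models of the outcome. Blum and Hu (2018) reduce the number of labels by querying a large unlabeled pool. Our results show that some resource of this kind is needed to keep a polynomial saving at all accuracies.

**Nonsmooth functionals.** Lower bounds by moment matching are due to Lepski, Nemirovski and Spokoiny (1999), and were developed by Cai and Low (2011), Valiant and Valiant (2011), and Jiao, Han and Weissman (2018). They show that $L_1$ norms and distances are almost as hard to estimate as the underlying object. Liang (2019) proves the analogue for certain integral probability metrics. These arguments place independent or exchangeable values on disjoint cells, which is not possible for a general slice family. For their particular families they give sharper logarithmic factors than we do.

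**Decompositions of measures.** Lemma 2 is in the spirit of Austin (2018) and Eldan (2020), who obtain concentrated or weakly correlated measures at a small cost in entropy. It uses the link between maximal correlation and the Hessian of an entropy difference described by Anantharam et al. (2013). Iterating a Poincaré inequality to exploit matched moments appears in Fathi (2021). To our knowledge, combining these ideas into a lower bound for arbitrary families is new, as is Proposition 4.

## 3. Setting and Slice Entropy

The stream $(X_t,Y_t)$ is i.i.d. The classifiers $f,g$ are fixed and disagree with probability $\rho>0$. Let $D$ be the $0/1$ loss of $g$ minus that of $f$, and let $Q$ be the law of $X$ given disagreement. The auditor knows $f$, $g$ and the law of $X$.

**Assumption 1 (Unrestricted binary labels).** Labels are binary, and their conditional law given $X$ is arbitrary.

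On a disagreement we then have $D\in\{-1,1\}$, and $\mu(x)=\mathbb E[D\mid X=x]$ can be any measurable function with values in $[-1,1]$. The lower bounds carry over to more classes by restricting the label to $\{f(x),g(x)\}$.

Let $\mathcal G$ be a nonempty family of measurable sets, called slices. The harm on a slice and the worst harm are

$$
\Delta_G=\mathbb E[D\,\mathbf 1_G(X)]=\rho\int_G\mu\,dQ,
\qquad
\Delta^\star=\rho V(\mu),
\qquad
V(\mu)=\sup_{G\in\mathcal G}\int_G\mu\,dQ .
$$

We write $\mathbb E_\mu$ for expectation over i.i.d. labeled disagreements $(X_i,D_i)$. With $n$ of them, the minimax errors for the worst slice and for all slices are

$$
\mathsf R_n=\inf_{\widehat V}\sup_\mu\big(\mathbb E_\mu|\widehat V-V(\mu)|^2\big)^{1/2},
\qquad
\mathsf U_n=\inf_{(\widehat V_G)}\sup_\mu\Big(\mathbb E_\mu\sup_G\Big|\widehat V_G-\int_G\mu\,dQ\Big|^2\Big)^{1/2}.
$$

Clearly $\mathsf R_n\le\mathsf U_n$.

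**Entropy.** The distance between two slices is $Q(G\triangle G')$. A family is *$\alpha$-separated* if all its pairwise distances are at least $\alpha$. Let $H(\alpha)\in[0,\infty]$ be the supremum of $\log|\mathcal G_0|$ over finite $\alpha$-separated $\mathcal G_0\subseteq\mathcal G$. Define

$$
\Gamma_n=\sup_{0<\alpha\le1}\min\Big\{\alpha,\sqrt{\tfrac{\alpha H(\alpha)}n}\Big\},
\qquad
\Gamma_{n,k}(\alpha)=\min\Big\{\alpha,\sqrt{\tfrac{\alpha H(\alpha)^{k/(k+1)}}n}\Big\}.
$$

**Verdicts.** An auditor reads the stream, requests labels by any adaptive rule, and stops at a time of its choice. It then either issues Safe or declines.

- It is *sound* if it issues Safe with probability at most $\delta$ whenever $\Delta^\star\ge\varepsilon$.
- It is *complete* if it issues Safe with probability at least $1-\delta$ whenever the update is *harmless*, meaning $\mu\le0$ everywhere.

Its cost $\bar n$ is the supremum, over harmless updates, of the expected number of disagreements it sees before stopping. This notion of completeness is deliberately weak, which makes the lower bound stronger.

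## 4. The Hard Instances

Fix an integer $k\ge1$ and a finite $\alpha$-separated family $\mathcal G_0\subseteq\mathcal G$ with $H_0=\log|\mathcal G_0|>0$. Put $L=10k^5$.

The slices in $\mathcal G_0$ cut the input space into finitely many cells, and we ignore cells of $Q$-measure zero. Let $\mathcal E$ be the space of functions constant on cells, with the inner product of $L^2(Q)$. Let $Z$ be a standard Gaussian vector in $\mathcal E$, independent of everything else.

Given a prior $\nu$ on $\mathcal G_0$, draw $G_1,\dots,G_L$ independently from $\nu$. A *field* is a random element of $\mathcal E$ of the form

$$
U(x)=\phi\big(x,\mathbf 1_{G_1}(x),\dots,\mathbf 1_{G_L}(x)\big),\qquad|\phi|\le\tfrac12,
$$

where $\phi$ is deterministic and depends on its first argument only through the cell. We write

$$
m(x)=\nu\{G:x\in G\},\qquad v=\int m(1-m)\,dQ .
$$

### 4.1 A regular prior

The uniform prior may have features that are easy to learn, and such features can reveal high moments. We remove them by maximizing entropy with a penalty on the information carried by a noisy observation of the slice.

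**Lemma 2 (Regular prior).** There are numbers $\beta\ge\alpha$ and $h\in[\log2,H_0]$ with $\beta h\ge\alpha H_0/2$, and a prior $\nu$ on $\mathcal G_0$, with the following properties.

(a) Any two slices in the support of $\nu$ are within distance $4\beta$, and $\beta/20\le v\le2\beta$.

(b) Let $N=h/(8L\beta)$. For every field $U$ and every polynomial $\psi$ on $\mathcal E$, the vector $W=U+Z/\sqrt N$ satisfies

$$
\operatorname{Var}\psi(W)\le\frac2N\,\mathbb E\|\nabla\psi(W)\|^2. \tag{2}
$$

Thus the prior remains spread out, yet every field built from it concentrates after smoothing almost as well as the noise alone.

### 4.2 Paths that small samples cannot detect

A *$k$-flat path* is a family of fields $(U_\omega)_{\omega\in[0,1]}$, built from the same $G_1,\dots,G_L$, with two properties.

- The functions $\phi_\omega$ are continuously differentiable in $\omega$, with $|\partial_\omega\phi_\omega|\le\frac12$.
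- For all $l\le k$ and all points $x_1,\dots,x_l$, repetitions allowed, $\mathbb E\prod_iU_\omega(x_i)$ does not depend on $\omega$.

**Proposition 3 (Moment matching).** Take $\nu,\beta,h$ from Lemma 2. For $n\ge1$ and $\zeta\in(0,1]$, define $\gamma>0$ by

$$
\gamma^2=\min\Big\{1,\ \frac{\zeta\,h^{k/(k+1)}}{1280\,k^6\beta n}\Big\}.
$$

Let $T$ be a statistic of $n$ labeled disagreements with $\operatorname{Var}_\mu T\le s^2$ for all $\mu$. Then every $k$-flat path satisfies

$$
\big|\mathbb E\,\mathbb E_{\gamma U_1}T-\mathbb E\,\mathbb E_{\gamma U_0}T\big|\le\zeta s. \tag{3}
$$

Moreover,

$$
\gamma\beta\ge\frac{\sqrt\zeta}{51k^3}\min\Big\{\alpha,\sqrt{\alpha H_0^{k/(k+1)}/n}\Big\}. \tag{4}
$$

### 4.3 A path from harmless to harmful

**Proposition 4 (Crossing path).** Let $\nu$ be any prior, let $\theta\in(0,\frac12]$, and put $S=\{x:m(x)\le1-\theta\}$. There is a $k$-flat path, vanishing outside $S$, such that $U_0\le0$ always and

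$$
\mathbb E\int_{G_1}U_1\,dQ\ \ge\ \Big(\frac\theta{50}\Big)^{4k}\int_Sm\,dQ .
$$

Neither endpoint requires information about the rest of $\mathcal G$. At $\omega=0$ no set at all is harmed, and at $\omega=1$ the harm falls on the slice $G_1$. This is why the construction applies to every family.

## 5. Theory

Throughout, $C$ denotes a universal constant. Appendix B contains the proofs.

### 5.1 Upper bound

The benchmark is a standard chaining bound.

**Theorem 5 (All slices).** For every $\mathcal G$, $Q$ and $n$,

$$
\mathsf U_n\le C\,\Gamma_n\log(e/\Gamma_n)+n^{-1/2}.
$$

### 5.2 Nearly matching lower bounds

**Theorem 6 (The worst slice).** For every $\mathcal G$ and $Q$, all integers $n,k\ge1$ and all $\alpha\in(0,1]$,

$$
\mathsf R_n\ge10^{-12k}\,\Gamma_{n,k}(\alpha).
$$

The same bound holds for estimating $V(\mu)-c\int\mu\,dQ$, for any constant $c$.

**Corollary 7 (One number is nearly as hard as all of them).** Suppose $\mathcal G$ contains the empty set and the whole space. For all $n\ge2$,

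$$
e^{-C\sqrt{\log n}}\;\mathsf U_n\ \le\ \mathsf R_n\ \le\ \mathsf U_n .
$$

The constant does not depend on the family or the marginal, so both may vary with $n$. Parametric, high-dimensional and nonparametric families are all covered.

A certificate asks for less than an estimate, but it meets the same barrier.

**Theorem 8 (Lower bound for sequential auditors).** Let $k\ge1$, $\delta\le\frac16$ and $H(\alpha)>0$. Put $\theta=\frac12$ if $\mathcal G$ is closed under complements, and $\theta=\alpha/(40\sup_GQ(G))$ otherwise. Let $b=(\theta/50)^{12k}$. If $\varepsilon\le b\alpha\rho$, then every sound and complete auditor has

$$
\bar n\ \ge\ \frac{b^2}6\,\alpha\,H(\alpha)^{k/(k+1)}\,\frac{\rho^2}{\varepsilon^2}.
$$

Its worst expected stream length over harmless updates is $\bar n/\rho$. If it labels each disagreement with conditional probability at least $\pi_{\min}$, its worst expected number of labels is at least $\pi_{\min}\bar n$.

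Taking $\alpha=\frac14$ gives (1).

**Corollary 9 (The price of unknown slices).** Fix $\alpha_0,c_0>0$ and $\delta\le\frac16$. Consider problems in which $\mathcal G$ has VC dimension $d$ and $H(\alpha_0)\ge c_0d$. As $d\to\infty$ and $\varepsilon/\rho\to0$, at any relative speed, the optimal cost is

$$
\bar n=d^{\,1-o(1)}\,\rho^2/\varepsilon^2 .
$$

Halfspaces under a standard Gaussian $Q$ are an example.

### 5.3 Beyond model updates

Read $D$ as a class label and $G$ as the classifier that predicts $+1$ exactly on $G$. Then $\mathcal G$ is an arbitrary binary hypothesis class, and

$$
\operatorname{err}(G)=\tfrac12\Big(1+\int\mu\,dQ\Big)-\int_G\mu\,dQ. \tag{5}
$$

**Corollary 10 (Tolerant testing implies learning).** Fix any binary class and any known marginal. Suppose $n\ge1$ random examples suffice to estimate $\inf_G\operatorname{err}(G)$ with root-mean-square error at most $\varepsilon\le\frac12$, under every label distribution.

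Then for every $k\ge1$, $\lceil n^{1+1/k}\rceil$ examples suffice to estimate all the errors $\operatorname{err}(G)$ simultaneously, with root-mean-square maximal error at most $C^k\varepsilon\log(1/\varepsilon)$. In particular, they suffice for proper agnostic learning with expected excess error of that order.

### 5.4 What cannot be strengthened

Two qualifications in these results are necessary. The exponent can stay below one at a fixed accuracy, and the traffic bound need not be a label bound. Both observations use standard techniques.

**Proposition 11.**

(a) Let $\mathcal G$ consist of all unions of $d$ cells of equal mass, so that $H(\frac14)=\Theta(d)$. Fix $\varepsilon_0\in(0,1)$ and put $\ell=\lceil16/\varepsilon_0^2\rceil$. Then $\mathsf R_n\le\varepsilon_0$ for some $n=O_{\varepsilon_0}(d^{1-1/\ell})$.

(b) For every finite $\mathcal G$, $\varepsilon\le\rho$ and $\delta\le\frac16$, some sound and complete auditor with unlimited traffic uses $O(\rho^2\varepsilon^{-2}\log(1/\delta))$ labels.

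## 6. Limitations and Scope

**Constants.** The constants are explicit but far too small to guide a deployment. The results concern rates.

**The remaining gap.** At a small fixed relative tolerance $\varepsilon_0=\varepsilon/\rho$, the exponent in (1) is $1-O(1/\log(1/\varepsilon_0))$. Proposition 11 shows only that it can be as low as $1-\Omega(\varepsilon_0^2)$. We do not know the sharp dependence, or whether the factor in Corollary 7 can be made polylogarithmic.

**Soft slices.** Proposition 4 uses the fact that slices are sets. Some such restriction is needed. For linear weights under an isotropic marginal, the worst harm is a Euclidean norm, which can be estimated at the square-root rate.

**Selective labeling.** The full trade-off between traffic and labels, from Theorem 8 to Proposition 11(b), remains open.

**Computation.** The learner in Corollary 10 need not be computationally efficient.

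## 7. Conclusion

Restricting an audit to disagreements gives the factor $\rho^2/\varepsilon^2$. Protecting unknown slices multiplies the required number of disagreements by nearly the entropy of the family, whatever that family is. More generally, with random examples and unrestricted labels, estimating how good the best binary classifier is takes nearly as much data as learning it. Polynomial savings that persist at small tolerance must come from assumptions on the labels or from choosing which points to label.

## Appendix A. Standard Tools

For a polynomial $\psi$, the quantity $\|\nabla^j\psi\|^2$ is the sum of squares of its partial derivatives of order $j$, over ordered indices in an orthonormal basis. See Boucheron, Lugosi and Massart (2013) for (F1), (F2) and (F5).

**(F1) Efron–Stein.** If $F$ is a function of independent variables $\xi_1,\dots,\xi_L$, then $\operatorname{Var}F\le\sum_j\mathbb E\operatorname{Var}(F\mid(\xi_i)_{i\ne j})$.

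**(F2) Gaussian Poincaré inequality.** For fixed $u$,

$$
\operatorname{Var}\psi(u+Z/\sqrt N)\le N^{-1}\,\mathbb E\|\nabla\psi(u+Z/\sqrt N)\|^2 .
$$

**(F3) Hermite expansion.** Write $\bar\psi(u)=\mathbb E\psi(u+Z/\sqrt N)$. The map $\psi\mapsto\bar\psi$ is a degree-preserving bijection of polynomials and commutes with differentiation. Parseval's identity for Hermite polynomials gives

$$
\mathbb E\,\psi(u+Z/\sqrt N)^2=\sum_{i\ge0}\frac{\|\nabla^i\bar\psi(u)\|^2}{i!\,N^i}.
$$

**(F4) Cumulants.** A joint cumulant is a linear combination, over partitions of its arguments, of products of joint moments of the blocks. Cumulants are multilinear and add over independent summands. The cumulants of order at most $k$ determine the moments of order at most $k$.

**(F5) Bernstein's maximal inequality.** Consider at most $K$ empirical means, where $K\ge2$. Suppose each averages $n$ i.i.d. variables in $[-1,1]$ with variance at most $a$. Their largest deviation from their expectations has $L^2$ norm at most $C\big(\sqrt{a\log K/n}+\log K/n\big)$.

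## Appendix B. Proofs

### B.1 Proof of Lemma 2

*Choosing a scale.* For $i\ge0$, let $\mathcal G_{i+1}$ be a maximal $2^{i+1}\alpha$-separated subfamily of $\mathcal G_i$. Assign each member of $\mathcal G_i$ to a member of $\mathcal G_{i+1}$ at distance less than $2^{i+1}\alpha$. Let $M_i$ be the size of the largest resulting cluster.

The families eventually have one member, so $H_0\le\sum_i\log M_i$. Hence some $i$ has $\log M_i\ge2^{-i-1}H_0>0$. Put $\beta=2^i\alpha$ and $h=\log M_i$, and let $\mathcal C$ be the corresponding cluster. Then $\log2\le h\le H_0$ and $\beta h\ge\alpha H_0/2$. The cluster is $\beta$-separated and lies within distance $2\beta$ of a center $G_*$.

*Choosing the prior.* For a prior $\nu$ on $\mathcal C$, draw $G\sim\nu$ and set $W_0=\mathbf 1_G+Z/\sqrt N$. Let $\operatorname{Ent}(\nu)$ be the Shannon entropy of $\nu$, and let $I(\nu)$ be the mutual information between $G$ and $W_0$. Choose $\nu$ to maximize the continuous function

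$$
\mathcal J(\nu)=\operatorname{Ent}(\nu)-2L\,I(\nu).
$$

Comparison with the Gaussian centered at $\mathbf 1_{G_*}$ shows that every prior has

$$
I\le\tfrac N2\max_{G\in\mathcal C}\|\mathbf 1_G-\mathbf 1_{G_*}\|^2\le N\beta .
$$

Evaluating $\mathcal J$ at the uniform prior gives $\operatorname{Ent}(\nu)\ge\mathcal J(\nu)\ge h-2LN\beta=\frac34h$.

*Part (a).* If $\nu$ had an atom of mass at least $0.9$, its entropy would be at most $0.33+0.1h<\frac34h$. So two independent draws differ with probability at least $0.1$. The cluster has diameter at most $4\beta$, and $v=\frac12\mathbb E\,Q(G_1\triangle G_2)$. This gives (a).

*The second-order condition.* Let $\varphi$ be a function on the support of $\nu$ with $\mathbb E\varphi(G)=0$, and put $\tilde\varphi(W_0)=\mathbb E[\varphi(G)\mid W_0]$. For small $|t|$, the measure $\nu_t=(1+t\varphi)\nu$ is a prior. Under it, the density of $W_0$ is multiplied by $1+t\tilde\varphi$, and $\tilde\varphi$ is bounded. Since $I$ is the differential entropy of $W_0$ minus a constant,

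$$
0\ge\frac{d^2}{dt^2}\mathcal J(\nu_t)\Big|_{t=0}=-\mathbb E\varphi^2+2L\,\mathbb E\tilde\varphi^2 .
$$

Let $F$ be a square-integrable function of $W_0$ and of independent randomness. Take $\varphi=\mathbb E[F\mid G]-\mathbb EF$. Then

$$
\mathbb E\varphi^2=\operatorname{Cov}(F,\tilde\varphi)\le\big(\operatorname{Var}F\cdot\mathbb E\varphi^2/(2L)\big)^{1/2},
$$

and therefore

$$
\operatorname{Var}\mathbb E[F\mid G]\le\frac1{2L}\operatorname{Var}F. \tag{6}
$$

*Part (b).* Write $\mathbf G=(G_1,\dots,G_L)$, and condition on all slices except $G_j$. Then $U=a\mathbf 1_{G_j}+a'$ for fixed $a,a'\in\mathcal E$ with $|a|\le1$. Multiplication by $a$ is diagonal in the orthonormal basis of normalized cell indicators. So we can realize $W$, jointly with $G_j$, as

$$
W=a\big(\mathbf 1_{G_j}+Z'/\sqrt N\big)+a'+\sqrt{1-a^2}\,Z''/\sqrt N,
$$

where $Z',Z''$ are independent standard Gaussian vectors. Thus (6) applies conditionally to $F=\psi(W)$. By (F1),

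$$
\operatorname{Var}\mathbb E[\psi(W)\mid\mathbf G]
\le\sum_{j=1}^L\frac1{2L}\,\mathbb E\operatorname{Var}\big(\psi(W)\mid(G_i)_{i\ne j}\big)
\le\tfrac12\operatorname{Var}\psi(W).
$$

The law of total variance now gives $\operatorname{Var}\psi(W)\le2\,\mathbb E\operatorname{Var}(\psi(W)\mid\mathbf G)$. Applying (F2) given $\mathbf G$ proves (2). ∎

### B.2 Proof of Proposition 3

Put $\tau=2n\gamma^2$. Since $N=h/(80k^5\beta)$ and $k+1\le2k$, the choice of $\gamma$ gives

$$
\frac{4(k+1)\tau}N\le\zeta\,h^{-1/(k+1)}. \tag{7}
$$

As $h\ge\log2$, this implies $\tau\le N/4$.

*Step 1: derivatives of the mean.* Define a polynomial on $\mathcal E$ by

$$
P(u)=\mathbb E_0\Big[T\prod_{i=1}^n\big(1+\gamma D_iu(X_i)\big)\Big].
$$

Fix $u$ with $|u|\le\frac12$ and let $\mu=\gamma u$, so that $P(u)=\mathbb E_\mu T$. For $a\in\mathcal E$ define the score

$$
(\Lambda a)(X,D)=\frac{\gamma D\,a(X)}{1+D\mu(X)} .
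$$

Under $\mu$ it has mean zero and second moment $\gamma^2\int a^2/(1-\mu^2)\,dQ\le2\gamma^2\|a\|^2$.

For a symmetric tensor $B$ of order $j\ge1$, differentiating the product gives

$$
\langle\nabla^jP(u),B\rangle=\mathbb E_\mu[T\,S_B],
\qquad
S_B=j!\sum_{i_1<\dots<i_j}(\Lambda^{\otimes j}B)\big((X_{i_1},D_{i_1}),\dots,(X_{i_j},D_{i_j})\big).
$$

Each summand has mean zero in each of its arguments, so the summands are orthogonal. Hence $\mathbb E_\mu S_B=0$ and

$$
\mathbb E_\mu S_B^2\le j!^2\binom nj(2\gamma^2)^j\|B\|^2\le j!\,\tau^j\|B\|^2 .
$$

Cauchy–Schwarz with $B=\nabla^jP(u)$ yields

$$
\|\nabla^jP(u)\|^2\le s^2\,j!\,\tau^j\qquad(j\ge1,\ |u|\le\tfrac12). \tag{8}
$$

*Step 2: passing to Gaussian noise.* By (F3) there is a polynomial $\psi$ with $\bar\psi=P$. Apply (F3) to each partial derivative of $\psi$ of order $k+1$, and use (8). For $|u|\le\frac12$,

$$
\begin{aligned}
\mathbb E\|\nabla^{k+1}\psi(u+Z/\sqrt N)\|^2
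&\le s^2\tau^{k+1}\sum_{i\ge0}\frac{(k+1+i)!}{i!}\Big(\frac\tau N\Big)^i\\
&=\frac{s^2\,(k+1)!\,\tau^{k+1}}{(1-\tau/N)^{k+2}}
\ \le\ s^2\,(k+1)!\,(2\tau)^{k+1}.
\end{aligned} \tag{9}
$$

*Step 3: approximation in degree $k$.* Fix $\omega$ and let $W=U_\omega+Z/\sqrt N$. There is a polynomial $q$ of degree at most $k$ with

$$
\mathbb E\nabla^j(\psi-q)(W)=0\qquad(1\le j\le k).
$$

To construct it, choose its homogeneous parts in the order $j=k,k-1,\dots,1$. The part of degree $j$ can have any constant symmetric tensor as its $j$th derivative, and it does not affect higher derivatives.

Apply (2) to each entry of $\nabla^j(\psi-q)$ for $j=1,\dots,k$. Since $\nabla^{k+1}q=0$, (9) gives

$$
\mathbb E\|\nabla(\psi-q)(W)\|^2\le\Big(\frac2N\Big)^ks^2\,(k+1)!\,(2\tau)^{k+1}. \tag{10}
$$

*Step 4: moving along the path.* Write $\dot U=\partial_\omega U_\omega$ and keep $q$ fixed. The polynomial $\bar q$ has degree at most $k$, so flatness gives

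$$
\mathbb E\langle\dot U,\nabla q(W)\rangle=\frac d{d\omega}\mathbb E\,\bar q(U_\omega)=0 .
$$

Therefore

$$
\frac d{d\omega}\mathbb EP(U_\omega)=\mathbb E\langle\dot U,\nabla\psi(W)\rangle=\mathbb E\langle\dot U,\nabla(\psi-q)(W)\rangle .
$$

Flatness also gives $\mathbb E\dot U(x)=0$. The variable $\dot U(x)$ is a function of $L$ independent Bernoulli$(m(x))$ bits, and it lies in $[-\frac12,\frac12]$. By (F1), $\mathbb E\|\dot U\|^2\le Lv\le2L\beta$.

Combining Cauchy–Schwarz, (10), the identity $L\beta N=h/8$, and (7), we obtain

$$
\Big|\frac d{d\omega}\mathbb EP(U_\omega)\Big|^2
\le L\beta N\,s^2\,(k+1)!\Big(\frac{4\tau}N\Big)^{k+1}
\le\frac h8\,s^2\,\frac{\zeta^{k+1}}h\le\zeta^2s^2 .
$$

Integrating over $\omega\in[0,1]$ proves (3).

Finally, $\beta h\ge\alpha H_0/2$ and $h\le H_0$ give $\beta h^{k/(k+1)}\ge\frac12\alpha H_0^{k/(k+1)}$. Together with $\beta\ge\alpha$ and $\sqrt{2560}<51$, this proves (4). ∎

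### B.3 Proof of Proposition 4

We first build a path that changes sign at order $\eta$, while its cumulants vary only at order $\eta^{2k}$. We then cancel that variation exactly, using a correction of order $\eta^2$. Set

$$
r=2k,\qquad
\eta=\frac{\theta^{2k}}{1024\,k^7\,120^k},\qquad
\sigma=4\cdot120^k\eta^2,\qquad
\xi=16k^5\sigma=\frac{\eta\,\theta^{2k}}{16k^2}\le\frac1{16}.
$$

*Step 1: products of slices.* For $t\in[-1,1]^r$ and a batch of $r$ independent slices from $\nu$, define

$$
F_t(x)=\prod_{j=1}^r\big(1-\mathbf 1_{G_j}(x)+t_j\mathbf 1_{G_j}(x)\big)\in[-1,1].
$$

A joint moment of $l$ values of $F_t$ has the form $\prod_jp(t_j)$ with $\deg p\le l$. By (F4), every joint cumulant of order $l\le k$ is then a symmetric polynomial in $t$ of total degree at most $rk$.

*Step 2: rotating the parameters.* For real $\omega$ and $j=1,\dots,r$, put

$$
u_j(\omega)=\frac12\Big(\cos\frac\pi r-\cos\frac{\pi(2j-1-\omega)}r\Big).
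$$

This vector has the following properties.

- For all $\omega$, $|u_j|\le1$ and $\sum_j|u_j'|\le\pi/2$.
- At $\omega=0$, all coordinates are nonnegative.
- At $\omega=1$, we have $u_1=-\sin^2\frac\pi{2r}\le-r^{-2}$, and the other coordinates are nonnegative.
- Replacing $\omega$ by $\omega+2$ permutes the coordinates cyclically.
- For $l<r$, the power sum $\sum_ju_j(\omega)^l$ is constant in $\omega$, because it sums a trigonometric polynomial of degree less than $r$ over $r$ equally spaced angles.

By Newton's identities, every symmetric polynomial of degree less than $r$ is constant along $u(\omega)$.

Fix $l\le k$ and points $x_1,\dots,x_l$. Let $K(z,\omega)$ be the joint cumulant of $F_{zu(\omega)}(x_1),\dots,F_{zu(\omega)}(x_l)$. We derive two identities whose coefficients do not depend on $l$ or on the points.

First, $K(z,\cdot)$ is a linear combination of the functions $e^{\mathrm i\pi a\omega/r}$ with integer $|a|\le rk$, and it has period $2$. So only multiples $a$ of $r$ occur. It follows that

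$$
\sum_{j=0}^kK\Big(z,\omega+\frac{2j}{k+1}\Big)\quad\text{is constant in }\omega. \tag{11}
$$

Second, the coefficients of $1,z,\dots,z^{r-1}$ in $K(z,\omega)$ are constant in $\omega$. Hence $z^{-r}\big(K(z,\omega)-K(z,0)\big)$ is a polynomial in $z$ of degree less than $M=rk$.

Let $\ell_1,\dots,\ell_M$ be the Lagrange basis for the nodes $z_i=\frac12+\frac i{2M}$, and put $\lambda_i=(\eta/z_i)^r\ell_i(\eta)$. Interpolating at $z=\eta$ shows that

$$
K(\eta,\omega)-\sum_{i=1}^M\lambda_iK(z_i,\omega)\quad\text{is constant in }\omega. \tag{12}
$$

The weights are small. Indeed,

$$
|\ell_i(\eta)|\le\frac{(2M)^{M-1}}{(i-1)!\,(M-i)!}\le\frac{(4M)^{M-1}}{(M-1)!}\le(4e)^M .
$$

Since $(4e)^2<120$, this gives $|\lambda_i|\le(2\eta)^{2k}(4e)^{2k^2}\le\sigma^k$.

*Step 3: small coefficients with prescribed power sums.* We claim that for $|y|\le\sigma^k$ there are numbers $c_1(y),\dots,c_k(y)\in[0,4k\sigma]$ such that

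$$
\sum_{a=1}^kc_a(y)^l=\sum_{a=1}^kc_a(0)^l+y\qquad(1\le l\le k). \tag{13}
$$

Start from $c_a(0)=3a\sigma$ and solve the differential equation

$$
c_a'(y)=\int_0^1\prod_{a'\ne a}\frac{z-c_{a'}(y)}{c_a(y)-c_{a'}(y)}\,dz .
$$

While $|c_a-3a\sigma|\le\sigma$ for all $a$, the nodes are $\sigma$-separated and lie in $[0,4k\sigma]\subseteq[0,1]$. In that region $|c_a'|\le\sigma^{-(k-1)}$. So the solution exists and stays in the region for $|y|\le\sigma^k$.

The numbers $c_a'$ are the weights of interpolatory quadrature on $[0,1]$, which is exact in degree less than $k$. Thus

$$
\frac d{dy}\sum_ac_a^l=\sum_al\,c_a^{l-1}c_a'=\int_0^1l\,z^{l-1}\,dz=1,
$$

which proves (13).

*Step 4: the path.* Define

$$
\Phi_\omega=F_{\eta u(\omega)}+\sum_{i=1}^M\sum_{a=1}^k\Big[c_a(-\lambda_i)\,F_{z_iu(\omega)}+c_a(0)\sum_{j=1}^kF_{z_iu(\omega+2j/(k+1))}\Big].
$$

Each occurrence of $F$ uses its own independent batch, and the first uses $G_1,\dots,G_r$. There are $Mk(k+1)\le4k^4$ correction terms, so at most $r(1+4k^4)\le L$ slices are used. The correction coefficients are nonnegative and sum to at most $16k^5\sigma=\xi$.

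Write $s_l=\sum_ac_a(0)^l$. By (F4) and (13), the joint cumulant of $\Phi_\omega(x_1),\dots,\Phi_\omega(x_l)$ equals

$$
\Big[K(\eta,\omega)-\sum_i\lambda_iK(z_i,\omega)\Big]+s_l\sum_i\sum_{j=0}^kK\Big(z_i,\omega+\frac{2j}{k+1}\Big).
$$

This is constant in $\omega$ by (11) and (12). Now set

$$
U_\omega=-\tfrac14\,\mathbf 1_S\,(\Phi_\omega+\xi).
$$

Its moments of order at most $k$ are constant in $\omega$. Also $|U_\omega|\le\frac14(1+2\xi)\le\frac12$ and $|\partial_\omega U_\omega|\le\frac\pi8(1+\xi)\le\frac12$. So the path is $k$-flat.

*Step 5: the endpoints.* At $\omega=0$, the first term of $\Phi_0$ is nonnegative and the correction is at least $-\xi$. Hence $U_0\le0$.

At $\omega=1$ and $x\in S$, independence gives

$$
\mathbb E\big[\mathbf 1_{G_1}(x)F_{\eta u(1)}(x)\big]
=m(x)\,\eta u_1(1)\prod_{j\ge2}\big(1-m(x)+\eta u_j(1)m(x)\big)
\le-\frac{\eta\,\theta^r}{r^2}\,m(x)=-4\xi\,m(x).
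$$

The correction and the constant $\xi$ together add at most $2\xi\,m(x)$. So $\mathbb E[\mathbf 1_{G_1}(x)U_1(x)]\ge\frac\xi2m(x)$ on $S$. Finally,

$$
\frac\xi2=\frac{\theta^{4k}}{2^{15}k^9\,120^k}\ge\Big(\frac\theta{50}\Big)^{4k}.
$$

Integrating over $S$ completes the proof. ∎

### B.4 Proof of Theorem 5

If $\Gamma_n=0$, all slices agree almost everywhere and one empirical mean suffices. If $\Gamma_n\ge\frac12$, the claim is trivial.

Otherwise put $\alpha_i=2^{-i}$, and let $I$ be the largest index with $\alpha_I>\Gamma_n$. For $0\le i\le I$, the definition of $\Gamma_n$ forces

$$
\sqrt{\alpha_iH(\alpha_i)/n}\le\Gamma_n,\qquad\text{and hence}\qquad H(\alpha_i)/n\le\Gamma_n .
$$

Take nested families $\mathcal N_{-1}\subseteq\mathcal N_0\subseteq\dots\subseteq\mathcal N_I$, where $\mathcal N_{-1}$ is a single slice and $\mathcal N_i$ is maximal $\alpha_i$-separated. Estimate $\int_G\mu\,dQ$ by the empirical mean of $D\mathbf 1_{G'}(X)$, where $G'$ is a nearest member of $\mathcal N_I$. The bias is at most $\alpha_I\le2\Gamma_n$.

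Link each member of $\mathcal N_i$ to a nearest member of $\mathcal N_{i-1}$. Level $i$ has at most $e^{H(\alpha_i)}$ links, all trivial if $H(\alpha_i)=0$. The increment along each link has variance at most $2\alpha_i$. By (F5), each level contributes at most $C\Gamma_n$ to the $L^2$ norm of the maximal error. The root contributes at most $n^{-1/2}$. Summing over the $O(\log(e/\Gamma_n))$ levels proves the theorem. ∎

### B.5 Proof of Theorem 6

It suffices to prove the bound with $H_0$ in place of $H(\alpha)$, for each finite $\alpha$-separated $\mathcal G_0$ with $H_0>0$. Take $\nu$ from Lemma 2 and $\gamma$ from Proposition 3 with $\zeta=1$. Put $\kappa=10^{-8k}$.

Since $v\ge\beta/20$, at least one of the following holds:

$$
\int_{\{m\le1/2\}}m\,dQ\ge\frac\beta{40},
\qquad\text{or}\qquad
\int_{\{m\ge1/2\}}(1-m)\,dQ\ge\frac\beta{40}. \tag{14}
$$

In the first case, apply Proposition 4 with $\theta=\frac12$ and put $\mu_\omega=\gamma U_\omega$. Then $V(\mu_0)\le0$ and $\mathbb EV(\mu_1)\ge\gamma\kappa\beta/40$.

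In the second case, apply Proposition 4 to the complements $G_1^c,\dots,G_L^c$. The resulting path and its negative are $k$-flat paths for $\nu$. Put $\mu_\omega=-\gamma U_\omega$. Then $\mu_0\ge0$, and so

$$
V(\mu_0)\le\int\mu_0\,dQ,
\qquad
V(\mu_1)\ge\int_{G_1}\mu_1\,dQ=\int\mu_1\,dQ+\gamma\int_{G_1^c}U_1\,dQ .
$$

In both cases, flatness gives $\mathbb E\int\mu_0\,dQ=\mathbb E\int\mu_1\,dQ$. Hence in both cases

$$
\mathbb EV(\mu_1)-\mathbb EV(\mu_0)\ge\gamma\kappa\beta/40,
$$

and the same gap holds for $V(\mu)-c\int\mu\,dQ$.

An estimator with worst-case root-mean-square error $s$ has bias at most $s$ and variance at most $s^2$. By (3), the gap is at most $3s$. By (4),

$$
s\ge\frac{10^{-8k}}{6120\,k^3}\min\Big\{\alpha,\sqrt{\alpha H_0^{k/(k+1)}/n}\Big\}.
$$

Since $6120k^3\le10^{4k}$, the theorem follows. ∎

### B.6 Proof of Corollary 7

Treating the cases $H(\alpha)\le n$ and $H(\alpha)>n$ separately gives

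$$
\sup_\alpha\Gamma_{n,k}(\alpha)\ge n^{-1/(2k+2)}\,\Gamma_n .
$$

Theorem 6 with $k=\lceil\sqrt{\log n}\rceil$ then yields $\mathsf R_n\ge e^{-C\sqrt{\log n}}\Gamma_n$. The assumption on $\mathcal G$ gives $H(1)\ge\log2$, so $\Gamma_n\ge\sqrt{(\log2)/n}$. By Theorem 5, $\mathsf U_n\le C\Gamma_n\log n$. ∎

### B.7 Proof of Theorem 8

*From an auditor to a test.* Assume $\bar n<\infty$ and put $n=\lfloor6\bar n\rfloor$. Given $n$ labeled disagreements, we can simulate the stream by inserting agreement points from their known law, with a fixed label distribution. Run the auditor until it stops or until a further disagreement is needed. Accept if it has issued Safe.

By completeness and Markov's inequality, this test accepts with probability at least $\frac23$ when $\mu\le0$. By soundness, it accepts with probability at most $\frac13$ when $V(\mu)\ge\varepsilon/\rho$. Both cases occur, for example at $\mu\equiv0$ and $\mu\equiv1$, so $n\ge1$.

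Put $\kappa=(\theta/50)^{4k}\le10^{-8k}$ and $\zeta=\kappa/500$. Take a majority vote over $J=\lfloor1/\zeta\rfloor$ independent copies of the test. By Hoeffding's inequality, both error probabilities become at most $e^{-J/18}\le\zeta$. Let $T$ be the indicator that this vote rejects.

*The two priors.* Fix a finite $\alpha$-separated $\mathcal G_0$ with $H_0>0$, and take $\nu$ from Lemma 2. Let $S=\{m\le1-\theta\}$ and $w=\int_Sm\,dQ$. We may assume $w\ge\beta/40$, for the following reasons.

- If $\mathcal G$ is closed under complements, this follows from (14), after complementing all the sampled slices if necessary.
- Otherwise, $\beta/20\le v\le w+\theta\int m\,dQ\le w+\alpha/40$.

Take the path from Proposition 4 and put $\Xi=\int_{G_1}U_1\,dQ$. Then $\mathbb E\Xi\ge\kappa w$. Since $w$ is the mean of $Q(G_1\cap S)$, Lemma 2(a) gives

$$
\Xi\le\tfrac12Q(G_1\cap S)\le\tfrac12(w+4\beta)\le81w .
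$$

Hence $\Pr(\Xi\ge\kappa w/2)\ge\kappa/162>3\zeta$.

*The contradiction.* Take $\gamma$ from Proposition 3 with sample size $nJ$ and this $\zeta$. Suppose $\varepsilon/\rho\le\gamma\kappa w/2$. Then $V(\gamma U_1)\ge\varepsilon/\rho$ with probability more than $3\zeta$, so

$$
\mathbb E\,\mathbb E_{\gamma U_1}T\ge3\zeta(1-\zeta)>2\zeta,
\qquad\text{whereas}\qquad
\mathbb E\,\mathbb E_{\gamma U_0}T\le\zeta .
$$

This contradicts (3) with $s=1$. Using (4) and $J\le1/\zeta$, we conclude that

$$
\frac\varepsilon\rho>\frac{\kappa\gamma\beta}{80}
\ge\frac{\kappa\zeta}{4080\,k^3}\min\Big\{\alpha,\sqrt{\alpha H_0^{k/(k+1)}/n}\Big\}
\ge\kappa^3\min\Big\{\alpha,\sqrt{\alpha H_0^{k/(k+1)}/n}\Big\}.
$$

Now $\kappa^3=b$ and $\varepsilon/\rho\le b\alpha$, so the minimum is attained by its second term. Therefore

$$
6\bar n\ge n>b^2\alpha H_0^{k/(k+1)}\rho^2/\varepsilon^2 .
$$

Taking the supremum over $\mathcal G_0$ gives the bound on $\bar n$.

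Finally, whether the audit reaches time $t$ is determined before $X_t$ arrives. Given that it does, a disagreement occurs with probability $\rho$. Under the floor, a label is then requested at time $t$ with probability at least $\pi_{\min}\rho$. Summing over $t$ proves the last two claims. ∎

### B.8 Proofs of Corollaries 9 and 10

*Corollary 9.* Apply Theorem 8 with $\alpha=\alpha_0$, noting that $\theta\ge\alpha_0/40$. For each fixed $k$, it eventually gives $\bar n\ge c'd^{k/(k+1)}\rho^2/\varepsilon^2$, where $c'>0$ depends only on $k,\alpha_0,c_0$.

For the upper bound, the VC uniform convergence theorem estimates every $\int_G\mu\,dQ$ to within $\varepsilon/(3\rho)$, with probability $1-\delta$, from $O\big((d+\log(1/\delta))\rho^2/\varepsilon^2\big)$ examples. Issue Safe if all the estimates are below $\varepsilon/(2\rho)$. ∎

*Corollary 10.* By (5) and Theorem 6 with $c=\frac12$, we have $\Gamma_{n,k}(\alpha)\le10^{12k}\varepsilon$ for all $\alpha$. Let $n'=\lceil n^{1+1/k}\rceil$.

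If $H(\alpha)\le n^{1+1/k}$, then $H(\alpha)/n'\le H(\alpha)^{k/(k+1)}/n$. Otherwise $\Gamma_{n,k}(\alpha)=\alpha$. In either case,

$$
\min\big\{\alpha,\sqrt{\alpha H(\alpha)/n'}\big\}\le\Gamma_{n,k}(\alpha).
$$

So $\Gamma_{n'}\le10^{12k}\varepsilon$.

Next, compare $\mu=0$ with $\mu=(2\mathbf 1_G-1)/(2\sqrt n)$ for some $G\in\mathcal G$. The best errors differ by $1/(4\sqrt n)$. The $\chi^2$ divergence of the second sample law from the first is at most $e^{1/4}-1<1$. By Cauchy–Schwarz, the two means of the estimator differ by at most $\varepsilon$. Thus $1/(4\sqrt n)\le3\varepsilon$.

Theorem 5 now gives $\mathsf U_{n'}\le C^k\varepsilon\log(1/\varepsilon)$. Estimating $\int\mu\,dQ$ by the sample mean and using (5) gives the simultaneous estimates. An approximate minimizer of these estimates is the required learner. ∎

### B.9 Proof of Proposition 11

Write $\bar\mu$ for the average of $\mu$ on a cell.

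(a) Here $V(\mu)$ is the mean of $\bar\mu_+$ over cells. Call a cell *full* if it receives at least $\ell$ examples. With a Poisson$(n/2)$ number of examples and $n\le d$, the number of full cells is binomial with mean at least $e^{-1}d\,(n/2d)^\ell/\ell!$.

Take $n=\lceil C'd^{1-1/\ell}\rceil$ with $C'=C'(\varepsilon_0)$ large. For large $d$, a sample of size $n$ then has at least $\ell$ full cells with probability at least $1-\varepsilon_0^2/4$.

On this event, choose $\ell$ full cells at random. By symmetry they form a uniformly random set of cells. In each, take the positive part of the mean of the first $\ell$ labels, and average the results. The root-mean-square error is at most $2/\sqrt\ell\le\varepsilon_0/2$. Off this event, output zero. The total mean squared error is at most $\varepsilon_0^2/2$.

(b) We use Levin's work-investment strategy (see Goldreich, 2017) on the cells cut out by $\mathcal G$. Put $\varepsilon_0=\varepsilon/\rho$ and $a_j=2^{j-1}\varepsilon_0$, for those $j\ge0$ with $a_j<1$.

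If $V(\mu)\ge\varepsilon_0$, a cell drawn from $Q$ has $\mathbb E\bar\mu_+\ge\varepsilon_0$. Since $\bar\mu_+\le a_0+\sum_ja_j\mathbf 1\{\bar\mu>a_j\}$, we get $\sum_j2^j\Pr(\bar\mu>a_j)\ge1$. So some $j$ has $\Pr(\bar\mu>a_j)\ge3^{-j-1}$.

For each $j$, draw $2\cdot3^{j+1}$ cells from $Q$. In each cell, wait for $\lceil40(j+1)/a_j^2\rceil$ disagreements and label them. Decline if any of these sample means exceeds $a_j/2$, and issue Safe otherwise.

By Hoeffding's inequality, a harmless update is declined with probability at most $\sum_j2\cdot3^{j+1}e^{-5(j+1)}<\frac13$. An update with $V(\mu)\ge\varepsilon_0$ passes with probability at most $e^{-2}+e^{-5}<\frac13$. The number of labels is

$$
O\Big(\varepsilon_0^{-2}\sum_j(j+1)(3/4)^j\Big)=O(\varepsilon_0^{-2}).
$$

A majority vote over $O(\log(1/\delta))$ runs completes the proof. ∎
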